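\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A Short Proof of a Safe Approximation for DRO]{A Short Proof of the
Semidefinite Safe Approximation for Distributionally Robust Constraints with
Multivariate Simple Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributionally robust constraints whose decision variables are boxes lead to
nonconvex semi-infinite problems. Dienstbier, Liers and Rolfes showed that a
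mixed-integer semidefinite program safely approximates these problems. We give
a short, self-contained proof of their theorem. Adding three constraints of the
model shows that the binary variables describe an interval on every grid line
that meets their support. Adding two further relations bounds both matrix
multipliers at once, without auxiliary linear programs. The proof never uses
the model's bound on the number of jumps, and it applies verbatim to a
relaxation in which every box with corners on the grid can be encoded.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns distributionally robust optimization (DRO) problems in
which a decision maker selects boxes $X_1,\dots,X_k$ in a cube $T\subseteq\R^m$.
An adversary then selects a probability measure from an ambiguity set $\Pcal$.
For given heights $x_i\in\R$ and a threshold $b\in\R$, the boxes must satisfy
\begin{equation}\label{eq:dro}
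  b\le \sum_{i=1}^k x_i\,\P(X_i)\qquad\text{for every }\P\in\Pcal .
\end{equation}
Dienstbier, Liers and Rolfes \cite{DLR} pass to a semi-infinite dual
constraint, sample it on a grid with a safety margin, and encode the boxes by
binary variables. Their main result \cite[Theorem~3]{DLR} says that the
resulting mixed-integer semidefinite program (MISDP) is \emph{safe}: its
solutions are feasible for the semi-infinite problem.

We reprove this theorem, together with the estimates behind it, and simplify
both of the longer parts of the argument.
\begin{itemize}
\item To decode the binary variables, \cite{DLR} locates the first and the last
  nonzero entry on a grid line, determines the jump variables at both
  positions, and excludes further jumps by a separate constraint. We add the
  three constraints on the corners of the box. Their sum already says that
  there is only one downward jump, and a telescoping sum then gives all entries
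  on the line.
\item To bound the Lipschitz constant in the margin, \cite{DLR} normalizes the
  confidence sets and treats the two matrix multipliers separately, each by a
  linear program and its dual. We bound their sum, in which the scalar
  multipliers cancel.
\end{itemize}
No result of \cite{DLR} and no duality theorem is used. The hypotheses are those
on which the proof in \cite{DLR} relies. One of them is printed there without
the necessary multipliers, and we state it in corrected form.

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:setting} fixes
the model and the hypotheses. The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:examples} explains the role of the hypotheses by three
examples.

\section{Literature Review}\label{sec:lit}

The ambiguity sets below combine the moment bounds of Delage and Ye \cite{DY}
with confidence sets as used by Wiesemann, Kuhn and Sim \cite{WKS}. For
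univariate indicator functions, a mixed-integer linear safe approximation and
its convergence are established in \cite{DLRR}. The October 2026 version of
that article refers to \cite{DLR} for the multivariate case, and we know of no
other proof of the multivariate theorem.

The tools involved are standard. Feasible points of semi-infinite programs are
obtained by tightening sampled constraints in, e.g., \cite{Mitsos}. Binary
variables that record where a sequence switches on and off are common in unit
commitment, see \cite{QW}. Our Lemma~\ref{lem:lip} is a variant of the classical
bound on Lagrange multipliers by a Slater point, see e.g.\ \cite{NO}, with a
Dirac measure in the role of that point.

Besides the model, we take four ideas from \cite{DLR}: evaluating the dual
constraint at the nominal mean, comparing each point with a nearby grid point,
forcing equality in the corner constraints, and moving through a box one
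coordinate at a time.

\section{Problem Setting and Notation}\label{sec:setting}

\subsection{Boxes, Moments and Confidence Sets}

Let $T=[0,M]^m$ with $M>0$. The corners of the boxes $X_i=[x_i^-,x_i^+]$,
$i\in[k]$, are decision variables and range over a polytope $C$. We are given
$\mu\in\R^m$, $\Sigma\succ0$, $\varepsilon_\mu>0$ and $\varepsilon_\Sigma\ge1$,
as well as finitely many Borel sets $T_i\subseteq T$ with levels
$\varepsilon_i\in[-1,1]$, $i\in I$. Among these are $T_1=T_2=T$ with
$\varepsilon_1=-1$ and $\varepsilon_2=1$. Put
\[
  A(t)\coloneqq\begin{bmatrix}\Sigma&t-\mu\\(t-\mu)^\top&\varepsilon_\mu\end{bmatrix},
  \qquad Q(t)\coloneqq(t-\mu)(t-\mu)^\top .
\]
The set $\Pcal$ consists of the probability measures on $T$ with
\begin{equation}\label{eq:ambiguity}
  \E_\P A\succeq0,\qquad \E_\P Q\preceq\varepsilon_\Sigma\Sigma,\qquad
  \sign(\varepsilon_i)\,\P(T_i)\ge\varepsilon_i\quad(i\in I).
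\end{equation}

\subsection{The Semi-Infinite Counterpart}

We call multipliers $y\in\R^I_{\ge0}$, $Y_1\succeq0$, $Y_2\succeq0$
\emph{admissible} if
\begin{equation}\label{eq:admissible}
  \sum_{i\in I}\varepsilon_iy_i-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle\ge b .
\end{equation}
The boxes and the multipliers determine the function $f\coloneqq v-g+q$, where
\[
  v\coloneqq\sum_{i=1}^kx_i\one_{X_i},\qquad
  g\coloneqq\sum_{i\in I}\sign(\varepsilon_i)\,y_i\one_{T_i},\qquad
  q\coloneqq\langle Q,Y_2\rangle-\langle A,Y_1\rangle .
\]
In \cite{DLR} the indicator functions are replaced by continuous functions with
$x_i\one^c_{X_i}\ge x_i\one_{X_i}$ and
$\sign(\varepsilon_i)\one^c_{T_i}\le\sign(\varepsilon_i)\one_{T_i}$. This turns
$f$ into a function $f^c\ge f$. For a linear objective $c$, the semi-infinite
problem is
\begin{equation}\label{eq:sip}
  \max\bigl\{c(x^-,x^+):\ (x^-,x^+)\in C,\ (y,Y_1,Y_2)\text{ admissible},\
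  f^c\ge0\text{ on }T\bigr\}.
\end{equation}

Fix $\delta>0$ with $M/\delta\in\mathbb{N}$, and let
$M_\delta\coloneqq\{0,\delta,\dots,M\}$. The grid is $T_N\coloneqq M_\delta^m$,
and its cells have diameter $r\coloneqq\delta\sqrt m$. The safety margin is $Lr$
for a parameter $L>0$. Let $\Lambda$ be the least Euclidean Lipschitz constant of
$q$ on $T$. The two hypotheses on $\delta$ and $L$ are the following.
\begin{itemize}
\item[(H1)] For every $t\in T$ there is $\bar t\in T_N$ with
  $\|t-\bar t\|\le r$ and $(v-g)(\bar t)\le(v-g)(t)$.
\item[(H2)] $L\ge\Lambda$.
\end{itemize}
We will also show that (H2) can be replaced by a condition on the data alone.
With
\[
  \lambda\coloneqq\min\{\lambda_{\min}(\Sigma),\varepsilon_\mu\},\quad
  \kappa\coloneqq\frac{2\max\{1,M\sqrt m\}}{\lambda},\quad
  B\coloneqq\sum_{i=1}^k\max\{x_i,0\}-b,
\]
this condition reads
\begin{itemize}
\item[(H2$'$)] $L\ge\kappa B$, $\ \kappa r<1$, and
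  $\sign(\varepsilon_i)\one_{T_i}(\mu)\ge\varepsilon_i$ for all $i\in I$.
\end{itemize}

\subsection{Relation to the Original Statement}

Theorem~3 of \cite{DLR} inherits its assumptions on $\delta$ and $L$ from
Lemma~2 of that article. These are (H2) and, with equality, (H1). The level sets
in the latter condition are printed there without the multipliers $y_i$. The
proof needs the multipliers, and without them the statement is false
(Example~\ref{ex:weights}). Condition (H1) holds for all $y$ if every $t$ has a
grid point within distance $r$ that lies in the same sets $X_i$ and $T_i$.

The last part of (H2$'$) follows from the assumptions of \cite[Lemma~1]{DLR},
namely $\mu\in T_i$ if $\varepsilon_i>0$, and $\mu\notin T_i$ if
$\varepsilon_i<0$ and $i\ne1$. Under those assumptions, (H2$'$) therefore
provides one explicit $L$ for all sufficiently small $\delta$.

We also correct two misprints. The corner entry $\varepsilon_\mu$ of $A$ appears
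as $\varepsilon_1$ in some displays of \cite{DLR}. Moreover, the polynomial part
of $f$ is called $p_Y$ there and is printed with the opposite sign in front of
$\langle A,Y_1\rangle$.

\section{Safety of the approximation}\label{sec:proof}

\subsection{From the grid to the whole domain}

In this subsection the multipliers are admissible, while the heights $x_i$ and
the sets $X_i$ are arbitrary.

\begin{lemma}\label{lem:lip}
If $\sign(\varepsilon_i)\one_{T_i}(\mu)\ge\varepsilon_i$ for all $i\in I$, then
$\Lambda\le\kappa\,(B-f(\mu))$.
\end{lemma}

\begin{proof}
The case $i=2$ gives $\mu\in T$. We have $\nabla q(t)=2Y_2(t-\mu)-2w$, where $w$
consists of the first $m$ entries of the last column of $Y_1$. The operator norm
of a positive semidefinite matrix is at most its trace, so
\[
  \Lambda/\kappa\le\lambda(\Tr Y_1+\Tr Y_2)
  \le\langle A(\mu),Y_1\rangle+\varepsilon_\Sigma\langle\Sigma,Y_2\rangle .
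\]
The first summand on the right equals $v(\mu)-g(\mu)-f(\mu)$. The second is at
most $g(\mu)-b$ by \eqref{eq:admissible} and the assumption. Their sum is at
most $B-f(\mu)$.
\end{proof}

\begin{lemma}\label{lem:grid}
Assume \textup{(H1)} and one of \textup{(H2)}, \textup{(H2$'$)}. If $f\ge Lr$ on
$T_N$, then $f\ge0$ on $T$.
\end{lemma}

\begin{proof}
For $t\in T$ and $\bar t$ as in (H1),
\begin{equation}\label{eq:margin}
  f(t)\ge f(\bar t)-\Lambda r\ge(L-\Lambda)\,r .
\end{equation}
This proves the claim under (H2). Under (H2$'$), Lemma~\ref{lem:lip} and
\eqref{eq:margin} at $t=\mu$ give $\Lambda-L\le\kappa r(\Lambda-L)$. Since
$\kappa r<1$, (H2) follows.
\end{proof}

Lemma~1 of \cite{DLR} bounds the multipliers only at points that are already
known to satisfy the semi-infinite constraint. Keeping the term $f(\mu)$ lets us
apply the bound before this is known.

\subsection{The mixed-integer model}

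The MISDP of \cite{DLR} has binary variables $\tilde b^i_{\bar t}$ and
$\Delta^{\pm,i,j}_{\bar t}$ for $i\in[k]$, $j\in[m]$ and $\bar t\in T_N$. It
maximizes $c(x^-,x^+)$ over $(x^-,x^+)\in C$ and admissible multipliers, subject
to
\begin{equation}\label{eq:sampled}
  \sum_{i=1}^kx_i\tilde b^i_{\bar t}-g(\bar t)+q(\bar t)\ge Lr
  \qquad(\bar t\in T_N)
\end{equation}
and to one block of constraints for each $i\in[k]$ and each \emph{grid line}
$\{t_0+le_j:l\in M_\delta\}$, where $j\in[m]$, $t_0\in T_N$ and $(t_0)_j=0$. On
such a line we abbreviate $\beta_l\coloneqq\tilde b^i_{t_0+le_j}$ and
$\Delta^\pm_l\coloneqq\Delta^{\pm,i,j}_{t_0+le_j}$, and we set
$\beta_{M+\delta}\coloneqq0$. With sums over $l\in M_\delta$, the block is
\begin{subequations}\label{eq:block}
\begin{align}
  \beta_{l+\delta}-\beta_l&=\Delta^-_l-\Delta^+_l\qquad(l\in M_\delta),
    \label{eq:jump}\\
  \textstyle\sum(\Delta^-_l+\Delta^+_l)&\le2,\label{eq:count}\\
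  x^-_{ij}&\ge\textstyle\sum(l+\delta)\Delta^-_l,\label{eq:lower}\\
  x^+_{ij}&\le M-\textstyle\sum(M-l)\Delta^+_l,\label{eq:upper}\\
  x^+_{ij}-x^-_{ij}&\ge M\textstyle\sum\Delta^+_l
    -\sum\bigl((M-l)\Delta^+_l-(l+\delta)\Delta^-_l\bigr),\label{eq:width}\\
  0\le x^+_{ij}-x^-_{ij}&\le\delta\bigl(\textstyle\sum\beta_l-1\bigr).
    \label{eq:nonempty}
\end{align}
\end{subequations}
Put $\alpha\coloneqq\sum(l+\delta)\Delta^-_l$,
$\omega\coloneqq\sum l\Delta^+_l$ and $D\coloneqq\sum\Delta^+_l$. The right-hand
side of \eqref{eq:width} equals $\omega+\alpha$, and $\alpha\ge0$. Hence
\eqref{eq:lower}--\eqref{eq:nonempty} imply, in this order,
\begin{equation}\label{eq:relaxed}
  x^-_{ij}\ge\alpha,\qquad x^+_{ij}\le\omega+M(1-D),\qquad
  x^+_{ij}-x^-_{ij}\ge\omega-\alpha,\qquad
  \sum_{\bar t\in T_N}\tilde b^i_{\bar t}\ge1 .
\end{equation}
The \emph{relaxed MISDP} has \eqref{eq:relaxed} in place of
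\eqref{eq:count}--\eqref{eq:nonempty}.

\begin{theorem}[cf.\ {\cite[Theorem~3]{DLR}}]\label{thm:main}
Consider a feasible point of the MISDP or, more generally, of the relaxed MISDP.
Assume \textup{(H1)} and one of \textup{(H2)}, \textup{(H2$'$)}. Then
$(x^-,x^+,y,Y_1,Y_2)$ is feasible for \eqref{eq:sip}, and the boxes satisfy
\eqref{eq:dro}.
\end{theorem}

\begin{proof}
Fix $i$, and let $S\coloneqq\{\bar t\in T_N:\tilde b^i_{\bar t}=1\}$, which is
nonempty by \eqref{eq:relaxed}. Take a grid line in direction $j$ that meets
$S$. Summing \eqref{eq:jump} from $l$ to $M$ gives
\begin{equation}\label{eq:telescope}
  \beta_l=\sum_{h\ge l}\Delta^+_h-\sum_{h\ge l}\Delta^-_h .
\end{equation}
Thus $D\ge1$, because some $\beta_l$ equals $1$, and $\sum_h\Delta^-_h\le D$,
because $\beta_0\ge0$. By \eqref{eq:relaxed},
\[
  \omega-\alpha\le x^+_{ij}-x^-_{ij}\le\omega-\alpha+M(1-D).
\]
So $D=1$ and equality holds throughout, which means $x^-_{ij}=\alpha$ and
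$x^+_{ij}=\omega$. Therefore $\Delta^+$ has its only nonzero entry at
$x^+_{ij}$. Likewise, either $\Delta^-$ has its only nonzero entry at
$x^-_{ij}-\delta$, or $\Delta^-=0$ and $x^-_{ij}=0$. In both cases
\eqref{eq:telescope} reads
$\beta_l=\one_{\{l\le x^+_{ij}\}}-\one_{\{l<x^-_{ij}\}}$, and so
\[
  \beta_l=1\iff x^-_{ij}\le l\le x^+_{ij}.
\]

Apply this to the $m$ lines through a point of $S$. It shows that the point lies
in $X_i$, and that it stays in $S$ when its $j$th coordinate is replaced by any
grid value in $[x^-_{ij},x^+_{ij}]$. Every point of $X_i\cap T_N$ is reached by
$m$ such replacements. Hence $S=X_i\cap T_N$. Also $X_i\subseteq T$, as
$\alpha\ge0$ and $\omega\le M$.

Constraint \eqref{eq:sampled} now says that $f\ge Lr$ on $T_N$. By
Lemma~\ref{lem:grid} we have $f^c\ge f\ge0$ on $T$, which is feasibility for
\eqref{eq:sip}. Finally, for $\P\in\Pcal$, integrating $f\ge0$ and using
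\eqref{eq:ambiguity} and \eqref{eq:admissible} yields
\[
  \E_\P v\ge\E_\P g-\E_\P q
  \ge\sum_{i\in I}\varepsilon_iy_i-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle
  \ge b.\qedhere
\]
\end{proof}

\begin{remark}
The block \eqref{eq:block} is reproduced as printed in \cite{DLR}, and it seems
more restrictive than intended. The right-hand side $\omega+\alpha$ of
\eqref{eq:width} forces $x^-_i=0$, whereas the proof in \cite{DLR} computes with
$\omega-\alpha$. In addition, \eqref{eq:nonempty} makes every grid line meet
$X_i$, which forces $X_i=T$ when $m\ge2$.

Our proof covers both signs and exploits neither restriction. Indeed, every box
with corners in $T_N$ can be encoded by \eqref{eq:jump} and \eqref{eq:relaxed}.
Let $\tilde b^i$ be its indicator function, and let $\Delta^-_l$ and
$\Delta^+_l$ be the positive and negative parts of $\beta_{l+\delta}-\beta_l$.
Then $(\alpha,\omega,D)$ equals $(x^-_{ij},x^+_{ij},1)$ on the lines that meet
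the box and $(0,0,0)$ on all others. Both triples satisfy \eqref{eq:relaxed}.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are not needed for the proof. The first describes a
setting in which (H1) is automatic.

\begin{example}[One box under moment constraints]
Let $k=1$ and $I=\{1,2\}$, as in the computational example of \cite{DLR}. Then
$g$ is constant, and the first part of the proof of Theorem~\ref{thm:main} shows
that the corners of $X_1$ are grid points. If $t\in X_1$, round all coordinates
down to the grid. If $t\notin X_1$, round one violating coordinate away from its
interval and the others arbitrarily. Membership in $X_1$ is preserved in both
cases, so (H1) holds. For $\mu\in T$, both models are therefore safe whenever
$L\ge\kappa B$ and $\kappa r<1$.
\end{example}

In the other two examples we take $m=k=M=x_1=\varepsilon_\mu=\varepsilon_\Sigma=1$,
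$X_1=T$ and $\one^c_T\equiv1$. The block \eqref{eq:block} is satisfied by
$\beta\equiv1$, $\Delta^-\equiv0$ and $\Delta^+_l=\one_{\{l=M\}}$.

\begin{example}[The multipliers in (H1) are needed]\label{ex:weights}
Let $\mu=0$, $\Sigma=1$, $b=-3$, $\delta=1/8$ and $L=8$. With $J=(7/8,1)$, add
the confidence sets $T_3=[0,1/8)\cup J$ and $T_4=T\setminus J$ with
$\varepsilon_3=\varepsilon_4=1/2$. The unweighted function
$v-\sum_i\sign(\varepsilon_i)\one_{T_i}$ has the level sets $[0,1/8)$ and
$[1/8,1]$, so each point has a grid point of its own level set within distance
$\delta$. Condition (H2$'$) holds with $\kappa=2$ and $B=4$.

Let $y=(4,0,2,0)$ and $Y_2=0$, and let $Y_1$ be the all-ones matrix. These
multipliers are admissible, (H2) holds with $\Lambda=2$, and
$f(t)=3-2t-2\cdot\one_{T_3}(t)$. On the grid, $f\ge1=Lr$. Nevertheless
$f(15/16)=-7/8$, and $f^c$ has the same value whenever $\one^c_{T_3}(15/16)=1$.
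\end{example}

\begin{example}[A constant $L$ fixed in advance needs a fine grid]
Let $I=\{1,2\}$, $\mu=1/2$, $\Sigma=1/8$, $b=0$ and $\delta=1$. For $\theta>0$,
the multipliers $y=(0,\theta)$, $Y_1=0$, $Y_2=8\theta$ are admissible, and (H1)
holds. The function $f^c(t)=f(t)=1-\theta+8\theta(t-1/2)^2$ equals $1+\theta$ on
the grid and $1-\theta$ at $\mu$. For any fixed $L$, a large $\theta$ thus gives
a feasible point of the MISDP that is infeasible for \eqref{eq:sip}. Hence
(H2$'$) has to contain some bound on $\delta$.
\end{example}

\section{Conclusion}

The safety of the approximation of Dienstbier, Liers and Rolfes follows from a
telescoping sum, the sum of the three corner constraints, and a Lipschitz
estimate. The bound \eqref{eq:count} on the number of jumps plays no role, and
\eqref{eq:nonempty} is needed only to exclude an empty support. The argument
also gives an explicit safety margin, and it proves the robust constraint
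\eqref{eq:dro} for the indicator functions themselves as well as for their
continuous substitutes.

\end{document}
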